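# Asymptotically distribution-free ranks and efficient association tests for interval-censored bivariate survival data

Claude

*Autonomous unpublished manuscript*

**Abstract:** With complete data, ranks remove the unknown marginal distributions from a test of association, whatever the statistic. We construct an analogue for interval-censored data, assuming only that the visit schedules are finite, fully recorded and independent of the event times. A randomized polynomial-time algorithm returns one number in $[0,1]$ per subject, approximating that subject's randomized probability integral transform. For any fixed average accuracy, the joint law of the $n$ numbers is within $O(n^{-1/6})$ in total variation of independent uniforms, uniformly over all event-time distributions and schedules. We prove that this rate is optimal, already for current status data. It follows that every permutation test of independence can be applied with size error $O(n^{-1/6})$, and every rank test with size error $O(n^{-1/3})$. Letting the accuracy improve slowly, we obtain a test that attains, along a prescribed differentiable copula family, the local power of the Neyman–Pearson test with known marginals. The same test is consistent whenever the average dependence visible at the visits stays away from zero.

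*Key words and phrases:* Local asymptotic normality, Minimax lower bound, Mixed case interval censoring, Permutation test, Probability integral transform.

## 1. Introduction

When two clinical events are monitored by periodic examination, each onset time is known only to lie between two visits. A basic question is whether the two times are associated. For complete data the answer is classical. The ranks have a known null distribution, they calibrate any statistic, and they carry all the local information about dependence. Under interval censoring the ranks are unobserved. The observed intervals cannot simply be permuted either, because their distribution depends on each subject's schedule, and the schedules for the two events are usually related or identical.

Association tests have therefore been developed one statistic and one design at a time. Wang and Ding (2000) and Sun, Wang and Sun (2006) worked in copula models. Ding and Wang (2004) and Jewell, van der Laan and Lei (2005) treated current status data. Betensky and Finkelstein (1999) and Kim, Lim and Park (2015) modified Kendall's tau.

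Wu, Zhang and Zhou (2022) gave a model-free test for two visits per event, based on a spline estimate of $\iint(F_0-F_1F_2)$. Their theory requires smoothness of order greater than three, separated visits, and a joint density for the four visit times. The last condition excludes events assessed at common visits. Their optimality result concerns estimators of this one functional, and they asked whether weighting it could increase the power.

Ranks for interval-censored data have a separate history. Self and Grossman (1986) and Satten (1996) averaged over, or sampled from, the rankings compatible with the observed intervals. Such rankings need not be uniformly distributed given the schedules. Fay and Shih (2012) studied the failure of permutation calibration when schedules differ between groups.

The closest general results concern calibration without exact exchangeability. Barber and Janson (2022) and Zhu and Barber (2023) calibrate arbitrary statistics by conditioning on an approximately sufficient statistic, in parametric models and constrained ones such as Gaussian isotonic regression. Kim et al. (2022) permute locally under smoothness conditions. Hore et al. (2025) obtain exact tests under stochastic monotonicity for a class of pairwise statistics, which applies to current status indicators. To our knowledge, none of these results calibrates arbitrary statistics under arbitrary interval censoring.

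In this paper we recover the rank method for any finite, fully recorded schedules that are independent of the event times. The marginals are arbitrary. Visits may be shared, tied, arbitrarily close and arbitrarily numerous. We construct randomized ranks whose entire joint law is nearly uniform (Theorem 1), and show that $n^{-1/6}$ is the minimax order of the error at a fixed accuracy (Theorem 2). These ranks calibrate every statistic (Theorem 3) and asymptotically lose no local information about association (Theorem 4). In particular, Theorem 4 gives an upper bound on the local power of any weighted test, and a test that attains it.

Several ingredients are borrowed. Randomized probability integral transforms are used as in Dunn and Smyth (1996). Removing a parameter through a sufficient statistic goes back to Durbin (1961) and to the conditional transform of O'Reilly and Quesenberry (1973). Our auxiliary variables resemble the "demons" of Creutz (1983). Score statistics for independence are familiar from Shih and Louis (1996).

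Section 2 defines the ranks and the tests. Section 3 states the theorems, Section 4 discusses computation, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Method

Let $(T_{1i},T_{2i})$, $i\le n$, be independent pairs with joint distribution function $F_0$ and marginals $F_1,F_2$. For event $j$, subject $i$ is examined at the times in a finite set $\mathcal V_{ji}$. We observe $\mathcal V_{ji}$ and $1\{T_{ji}\le v\}$ for $v\in\mathcal V_{ji}$. We condition on all schedules throughout.

### 2.1 Ranks for One Event Time

Drop the index $j$ and write $T_i=F^{-1}(U_i)$ with $U_i$ uniform. Let $(L_i,R_i]$ be the observed censoring interval, possibly unbounded, and put $I_i=(F(L_i),F(R_i)]$, so that $U_i\in I_i$. Let $W_1,\dots,W_n$ be auxiliary independent uniforms. If $F$ were known, the variables
$$U_i^*=F(L_i)+W_i\{F(R_i)-F(L_i)\} \tag{2.1}$$
would be independent and uniform. Our aim is to imitate them without knowing $F$.

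Heuristically, substituting an estimate of $F$ is not enough: errors of order $n^{-1/3}$ in $n$ coordinates produce a Kullback–Leibler divergence of order $n^{1/3}$. We use a small fraction of the sample to build *reservoirs* that absorb this error.

Fix an integer $k\ge2$ such that
$$\varepsilon=k^{13}n^{-1/6}\le1,$$
and set
$$K=k^3,\quad \beta=2k^6-1,\quad b=2k^{10},\quad \eta=(b/n)^{1/3},\quad N=\lceil\eta^{-2}\rceil,\quad \gamma=\frac{\beta}{2^{\beta-1}}\binom{\beta-1}{(\beta-1)/2}.$$
Every random draw below uses fresh randomness.

**Step 1 (Thinning).** Choose $K$ *landmark* subjects at random without replacement. For each landmark $l$, every non-landmark subject *retains* its first visit at or after $R_l$, if there is one. Thus each subject retains at most $K$ visits.

**Step 2 (Blocks).** List the retained visits, as subject–time pairs, in order of time, breaking ties by subject index. Cut the list into consecutive *groups* of $bN$ entries, ignoring an incomplete last group. Cut each group into $N$ consecutive *blocks* of $b$ entries. Let $m$ be the number of groups.

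Assign to each block $\beta+1$ *donors*, each with a specified visit in that block, using no subject twice. Designate one as the *pilot donor*. These choices are made by a fixed rule depending only on the list; Section 4 shows that they are possible.

**Step 3 (Knots).** Let $\hat f_\ell$ be the average of $1\{T\le v\}$ over the $N$ pilot donors of group $\ell$, at their specified visits. Call it the *pilot value* of every visit in that group. Put $\hat f_0=0$ and $\hat f_{m+1}=1$. Group $\ell$ is *flat* if $\hat f_{\ell+1}-\hat f_{\ell-1}\le k\eta$. A subject is *active* if it is neither a landmark nor a donor and all its retained visits lie in flat groups.

For an active subject $i$, start with the knot $g_{i0}=0$ and scan its retained visits in time order. Select a visit if its pilot value exceeds the last knot by at least $1/k$ and is at most $1-1/k$. That value becomes the next knot. This gives visits and knots
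$$-\infty=v_{i0}<v_{i1}<\dots<v_{iJ_i}=\infty,\qquad 0=g_{i0}<g_{i1}<\dots<g_{iJ_i}=1 .$$
For an inactive subject take $J_i=1$. Then $q_{ij}=g_{ij}-g_{i,j-1}\ge1/k$ and $J_i\le k$. Put $X_i=j$ when $v_{i,j-1}<T_i\le v_{ij}$.

**Step 4 (Reservoirs).** Let $\mathcal A$ be the set of blocks in flat groups. For $a\in\mathcal A$ in group $\ell$, each of the $\beta$ remaining donors draws a sign in $\{-1,1\}$ with conditional mean $1\{T\le v\}-\hat f_\ell$, where $v$ is its specified visit. Let $\xi_a$ be the majority sign. Draw $A_a$ from the density
$$(1+\xi_ax/\gamma)/(2\gamma),\qquad |x|\le\gamma .$$
Write $A=(A_a)_{a\in\mathcal A}$.

**Step 5 (Sweep).** Let $\mathbf e_{ij}\in\mathbb R^{\mathcal A}$ be the unit vector of the block containing subject $i$'s visit $v_{ij}$, with $\mathbf e_{i0}=\mathbf e_{iJ_i}=0$. Put $s_{ij}=(\mathbf e_{ij}-\mathbf e_{i,j-1})/q_{ij}$. For $i=1,\dots,n$ in turn:

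1. Set $Y=A+s_{iX_i}$ and $\mathcal J_i=\{j:Y-s_{ij}\in[-\gamma,\gamma]^{\mathcal A}\}$. This set contains $X_i$.
2. Let $\tilde q$ be the distribution $(q_{ij})_j$ conditioned on $\mathcal J_i$, and output
$$\hat U_i=\sum_{j<X_i}\tilde q_j+W_i\tilde q_{X_i}. \tag{2.2}$$
3. Draw $X_i'$ from $\tilde q$ and replace $A$ by $Y-s_{iX_i'}$.

We call $\hat U=(\hat U_1,\dots,\hat U_n)$ the *randomized ranks*. Let $\mathcal F$ be generated by the choice and observations of the landmarks and by the indicators of the pilot donors. The blocks, active subjects and knots are $\mathcal F$-measurable.

### 2.2 Nonparametric Association Tests

Apply Section 2.1 to each event with independent randomization, obtaining $\hat U_{1i}$ and $\hat U_{2i}$. To test $H_0:F_0=F_1F_2$, one may apply any complete-data test to these pairs. For full efficiency we also use the knots.

Let $h\in L_2([0,1]^2)$ have integral zero in each variable. It represents the direction of dependence of interest. Let $\hat P_i$ average a function over each rectangle of the grid formed by subject $i$'s two sets of knots, and put
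$$S_n=n^{-1/2}\sum_{i=1}^n(\hat P_ih)(\hat U_{1i},\hat U_{2i}). \tag{2.3}$$

To guard against other directions, let $B_1,B_2\subset[0,1]$ range over nondegenerate closed intervals with endpoints in $k^{-1}\mathbb Z$. Let $y_{ji}$ be the smallest knot of subject $i$ for event $j$ in $B_j$, or zero if there is none. Put
$$M_n=\max_{B_1,B_2}\Big|\frac1n\sum_{i=1}^n\prod_{j=1}^2\big(1\{\hat U_{ji}\le y_{ji}\}-y_{ji}\big)\Big|. \tag{2.4}$$

The *reference law* of $S_n$ is its law when the knots are held fixed and all $\hat U_{ji}$ are replaced by independent uniforms. For $0<\alpha<1$, the test $\varphi_n$ rejects if $S_n$ exceeds the upper $\alpha$ quantile of that law, with the usual randomization at ties, or if $M_n>n^{-1/4}$.

## 3. Asymptotic Theorems

Throughout, $C$ is an absolute constant whose value may change, $d_{TV}$ is total variation distance, and $\lambda_n$ is the uniform law on $[0,1]^n$.

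**Regularity Conditions:**

**C1** The schedules are finite, are recorded in full (including visits after the event), and are jointly independent of the event times.

**C2** $\{p_t:t\ge0\}$ is a family of copula densities with $\|\sqrt{p_t}-1-th/2\|_2=o(t)$ as $t\downarrow0$, where $h$ is the function in (2.3).

Condition C1 is assumed in every theorem. Condition C2 is needed only for local power. For example, the Farlie–Gumbel–Morgenstern family has $h(u,v)=(1-2u)(1-2v)$.

**Theorem 1.** *For every $F$, all schedules, and every $k\ge2$ with $\varepsilon=k^{13}n^{-1/6}\le1$,*
$$E\,d_{TV}\{\mathcal L(\hat U\mid\mathcal F),\lambda_n\}\le C\varepsilon,\qquad \frac1n\sum_{i=1}^nE|\hat U_i-U_i^*|\le C(k^{-1}+\varepsilon).$$
*In particular, $d_{TV}\{\mathcal L(\hat U),\lambda_n\}\le C\varepsilon$.*

To assess this rate, consider any randomized rule $\tilde U$ that maps the data into $[0,1]^n$. Define its *distortion* and its *error* by
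$$\sup_F\frac1n\sum_{i=1}^nE_F\operatorname{dist}(\tilde U_i,I_i)\qquad\text{and}\qquad \sup_Fd_{TV}\{\mathcal L_F(\tilde U),\lambda_n\}.$$
For given schedules, take the infimum of the error over rules with distortion at most $\delta$. Let $e_n(\delta)$ be the supremum of this quantity over schedules. For current status data, ignoring the observations gives error zero and distortion $1/8$. The next theorem shows that any improvement in distortion has a price.

**Theorem 2.** *Let $0<\delta<1/8$ and $w=(1/8-\delta)/8$. For current status data with distinct visit times and $n\ge w^{-3/2}$, every rule with distortion at most $\delta$ has error at least $w^2n^{-1/6}$. Consequently, for all sufficiently large $n$,*
$$w^2n^{-1/6}\le e_n(\delta)\le C\delta^{-13}n^{-1/6}.$$

The obstruction is a distribution with $n^{1/3}$ steps of height $n^{-1/3}$ whose locations cannot be determined.

The lower bound also covers schedules with several visits. Suppose an open interval contains exactly one visit of each of $\pi n$ subjects, at distinct times, and no other visits. Taking $F$ supported there gives the bound with $(n,\delta)$ replaced by $(\pi n,\delta/\pi)$, provided $\delta<\pi/8$.

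**Theorem 3.** *Let $k$ and $\varepsilon$ be as in Theorem 1.*

*(i) Let $Z$ be any further data that, given the schedules, are independent of the first event times and their randomization. Let $g$ denote the knots for the first event. If a test function satisfies $\int\varphi(u,g,z)\,d\lambda_n(u)=\alpha$ for all $g,z$, then*
$$|E\varphi(\hat U_{11},\dots,\hat U_{1n},g,Z)-\alpha|\le C\varepsilon .$$

*(ii) Let $\pi_j$ be the rank permutation of $(\hat U_{j1},\dots,\hat U_{jn})$. Under $H_0$, the law of $\pi_2\circ\pi_1^{-1}$ is within $C\varepsilon^2$ in total variation of the uniform law on permutations.*

Part (i) includes every permutation test. The variable $Z$ may contain the second event, treatment labels or covariates of any dimension, all arbitrarily related to the schedules. By part (ii), for fixed $k$ the exact complete-data null distributions of Kendall's, Spearman's, Hoeffding's and all other rank statistics apply with error $O(n^{-1/3})$.

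We turn to power. Let $P_i$ average over the rectangles of the grid $F_1(\mathcal V_{1i})\times F_2(\mathcal V_{2i})$. Define
$$\sigma_n^2=\frac1n\sum_{i=1}^n\|P_ih\|_2^2,\qquad \kappa_n=\frac1n\sum_{i=1}^n\ \max_{s\in\mathcal V_{1i},\,t\in\mathcal V_{2i}}|F_0(s,t)-F_1(s)F_2(t)|,$$
where an empty maximum is zero. If $\kappa_n=0$, the data have exactly the law they would have under independence. Write $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal distribution function.

**Theorem 4.** *Let $k\to\infty$ with $\varepsilon\to0$. The marginals and schedules may vary arbitrarily with $n$.*

*(i) Under $H_0$, $|E\varphi_n-\alpha|\le C\varepsilon$.*

*(ii) Suppose C2 holds and the copula density is $p_{t/\sqrt n}$ for a fixed $t>0$. Then*
$$E\varphi_n=1-\Phi(z_\alpha-t\sigma_n)+o(1).$$
*No test of asymptotic level $\alpha$ has power exceeding this by more than $o(1)$, even if it knows $F_1$ and $F_2$.*

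*(iii) For any sequence of joint distributions with $\liminf\kappa_n>0$, $E\varphi_n\to1$.*

The ranks and knots do not depend on $h$. A single transformation therefore preserves the local information in every direction.

## 4. Computation of the Ranks

The donors in Step 2 always exist. Any $p$ blocks contain $pb$ visits, which belong to at least $pb/K\ge p(\beta+1)$ subjects. Hall's theorem, applied to $\beta+1$ copies of each block, gives the assignment. It can be found by a maximum flow computation on a graph with $O(Kn)$ edges.

Step 1 takes $Kn$ searches in sorted schedules. After sorting, Steps 3 and 4 take $O(Kn)$ operations. In Step 5 each subject involves fewer than $k$ reservoirs and needs $O(k^2)$ operations. The reference law of $S_n$ is a convolution of $n$ known finite distributions and can be simulated directly.

## 5. Concluding remarks

Under C1, interval censoring preserves the two main benefits of ranks asymptotically: calibration of every statistic, and efficiency for testing association. For current status data with distinct visit times, exact uniformity is impossible at any nontrivial accuracy, and the unavoidable error has order $n^{-1/6}$.

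The sharpness statement concerns $n$ at a fixed accuracy. The exponent 13 has not been optimized, and the bounds are not numerically informative at usual sample sizes. We make no claim about finite-sample performance. The best joint dependence on $n$ and $\delta$ remains open, as does the case in which visits after the event are not recorded.

## Supplementary Material

### S1. Proof of Theorem 1

Since $n\ge k^{78}$, we have
$$\eta\le1/k,\qquad \eta^{-2}\le N\le2\eta^{-2},\qquad bN\le2n\eta,\qquad m\le\bar m:=\frac{Kn}{bN}.$$
Also $b=(\beta+1)Kk$, and the standard central binomial bounds give $\sqrt{\beta/2}\le\gamma\le\sqrt\beta$.

The donors are determined by the landmark data. Hence, given $\mathcal F$, the $U_i$ of all subjects other than landmarks and pilot donors are independent and uniform.

We first show that the sweep is exact in an exponential family.

**Lemma 1.** *Fix the $q_{ij}$, the $s_{ij}$ and any $\theta\in\mathbb R^{\mathcal A}$. Suppose the inputs $A,X_1,\dots,X_n$ of Step 5 are independent, with*
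$$A\text{ having density}\propto e^{\theta\cdot x}\text{ on }[-\gamma,\gamma]^{\mathcal A},\qquad \Pr(X_i=j)\propto q_{ij}e^{\theta\cdot s_{ij}}. \tag{S.1}$$
*Then $\hat U$ has law $\lambda_n$, and $A$ has its initial law after every update.*

*Proof.* Consider one update. The joint density of $(X_i,Y)$ at $(j,y)$ is proportional to
$$q_{ij}\,e^{\theta\cdot y}\,1\{y-s_{ij}\in[-\gamma,\gamma]^{\mathcal A}\}.$$
Thus $X_i$ given $Y$ has law $\tilde q$. By (2.2), $\hat U_i$ is uniform given $Y$. It is also conditionally independent of $X_i'$, so it is independent of $(X_i',Y)$.

The pair $(X_i',Y)$ has the law of $(X_i,Y)$. Therefore the updated $A=Y-s_{iX_i'}$ has its original law and is independent of $\hat U_i$. By induction, after step $i$ the variables $A,\hat U_1,\dots,\hat U_i,X_{i+1},\dots,X_n$ are independent with the asserted laws. ∎

Let $\mu_\ell$ be the mean of $\hat f_\ell$ given the landmark data, with $\mu_0=0$ and $\mu_{m+1}=1$. Put
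$$e_\ell=\hat f_\ell-\mu_\ell,\qquad D_\ell=k\eta+|e_{\ell-1}|+|e_\ell|+|e_{\ell+1}|,\qquad \mathcal E=\{D_\ell\le1/\beta\text{ for all }1\le\ell\le m\}.$$
Let $o_a$ be the increase of $F$ from the first to the last visit in block $a$.

**Lemma 2.** *(a) If group $\ell$ is flat, then $|F(v)-\hat f_\ell|\le D_\ell$ for each of its visits, and the sum of $o_a$ over its blocks is at most $D_\ell$.*

*(b) $E\sum_\ell D_\ell^p\le C\bar m(k\eta)^p$ for $p=2,4$, and $\Pr(\mathcal E^c)\le C\varepsilon$.*

*(c) The expected number of inactive subjects is at most $Cn/k$.*

*Proof.* By monotonicity, $\mu_\ell$ and all values of $F$ in group $\ell$ lie in $[\mu_{\ell-1},\mu_{\ell+1}]$. For a flat group this interval has length at most $k\eta+|e_{\ell-1}|+|e_{\ell+1}|$. This proves (a).

Given the landmark data, each $e_\ell$ with $1\le\ell\le m$ is an average of $N$ independent centered indicators. Its conditional fourth moment is thus at most $N^{-2}\le\eta^4$. This gives the moment bounds. By Markov's inequality,
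$$\Pr(\mathcal E^c)\le C\bar m(\beta k\eta)^4\le Ck^{41}/n\le C\varepsilon .$$

For (c), there are $K\le n/k$ landmarks, at most $(\beta+1)Kn/b=n/k$ donors, and fewer than $bN\le2n/k$ ignored visits. A group that is not flat satisfies
$$\mu_{\ell+1}-\mu_{\ell-1}>k\eta/2\qquad\text{or}\qquad |e_{\ell-1}|+|e_{\ell+1}|>k\eta/2 .$$
Since $\sum_\ell(\mu_{\ell+1}-\mu_{\ell-1})\le2$, the first inequality holds for at most $4/(k\eta)$ groups, which contain at most $8n/k$ visits. The second has conditional probability at most $Ck^{-4}$, so it accounts for at most $CKn/k^4=Cn/k$ visits in expectation. ∎

For $a\in\mathcal A$ in group $\ell$, define
$$\theta_a=F(\text{first visit in }a)-\hat f_\ell .$$
On $\mathcal E$, let $\Delta$ be the total variation distance between the conditional law of the inputs $(A,X_1,\dots,X_n)$ given $\mathcal F$ and the product law (S.1) with this $\theta$. Off $\mathcal E$, put $\Delta=1$.

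**Lemma 3.** $E\Delta\le C\varepsilon$.

*Proof.* Condition on $\mathcal F$ and assume $\mathcal E$. The coordinates of $A$ and the nonconstant $X_i$ use disjoint sets of subjects, so they are independent. We bound the $\chi^2$ divergence of each from its counterpart in (S.1).

*Subjects.* Take an active $i$ with $J_i>1$. For $0<j<J_i$, let $a_j$ be the block of $v_{ij}$ and put
$$\rho_j=F(v_{ij})-g_{ij}-\theta_{a_j}\in[0,o_{a_j}].$$
Set $\rho_0=\rho_{J_i}=0$. Let $D$ be the largest $D_\ell$ among the groups of these blocks, and write $x_j=\theta\cdot s_{ij}$. Then $\sum_jq_{ij}x_j=0$ and $|x_j|\le2kD\le1$.

The true probability of $X_i=j$ is
$$F(v_{ij})-F(v_{i,j-1})=q_{ij}(1+x_j)+\rho_j-\rho_{j-1}.$$
Under (S.1) it is $q_{ij}\{1+x_j+O(k^2D^2)\}$, and at least $e^{-2}q_{ij}$. Since $q_{ij}\ge1/k$, the divergence is at most
$$C\Big(k\sum_{0<j<J_i}o_{a_j}^2+k^4D^4\Big). \tag{S.2}$$

*Reservoirs.* Let $\psi(d)$ be the expected majority of $\beta$ independent signs of mean $d$. Then $\psi(0)=0$, and differentiating the binomial tail gives
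$$\psi'(d)=\gamma(1-d^2)^{(\beta-1)/2}.$$
Thus $\psi$ is $\gamma$-Lipschitz and $|\psi(d)-\gamma d|\le\gamma\beta|d|^3$.

The signs for block $a$ in group $\ell$ have means in $[\theta_a,\theta_a+o_a]$. Majority is monotone, so $\psi(\theta_a)\le E\xi_a\le\psi(\theta_a+o_a)$. As $|\theta_a|\le D_\ell\le1/\beta$,
$$|E\xi_a-\gamma\theta_a|\le\gamma(o_a+D_\ell^2).$$
The true density of $A_a$ is $(1+xE\xi_a/\gamma)/(2\gamma)$. Because $\gamma|\theta_a|\le1$, the density in (S.1) is $\{1+\theta_ax+O(\gamma^2D_\ell^2)\}/(2\gamma)$, and it lies between $e^{-2}/(2\gamma)$ and $e/(2\gamma)$. The divergence is therefore at most
$$C(\gamma^2o_a^2+\gamma^4D_\ell^4). \tag{S.3}$$

*Summation.* A block has $b$ visits and a group has $N$ blocks. Moreover $\gamma^2\le kb$ and $\gamma^4\le Ck^4b$. By Lemma 2(a), the sum of all terms (S.2) and (S.3) is at most
$$C\sum_\ell(kbD_\ell^2+k^4bND_\ell^4).$$
By Lemma 2(b), its expectation is at most
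$$C(k^6+k^{11})n\eta^4\le Ck^{25}n^{-1/3}\le C\varepsilon^2 .$$
Kullback–Leibler divergence is additive over independent coordinates and is bounded by $\chi^2$ divergence. Pinsker's inequality, Jensen's inequality and the bound on $\Pr(\mathcal E^c)$ complete the proof. ∎

Given $\mathcal F$, Step 5 is a fixed Markov kernel applied to its inputs. Lemmas 1 and 3 thus prove the first assertion of Theorem 1.

For the second assertion, call subject $i$ *regular* if it is active, $\mathcal E$ holds, and every $F(v)$, $v\in\mathcal V_i$, is within $2/k$ of zero or of $F(v')$ for one of its retained visits $v'$. This property is $\mathcal F$-measurable. Call $i$ *undisturbed* if $\mathcal J_i=\{1,\dots,J_i\}$. Put $G_i=(g_{i,X_i-1},g_{iX_i}]$. For two intervals, let $d(\cdot,\cdot)$ be the larger of the distances between corresponding endpoints.

**Lemma 4.** *(a) The expected number of subjects that are not both regular and undisturbed is at most $Cn(k^{-1}+\varepsilon)$.*

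*(b) If $i$ is regular, every $F(v)$, $v\in\mathcal V_i$, is within $4/k$ of one of its knots, and*
$$\Pr(U_i\notin G_i\mid\mathcal F)\le1/k,\qquad E\{d(G_i,I_i)\mid\mathcal F\}\le C/k .$$

*Proof.* (a) For $u\in\{1/k,\dots,1\}$, let $r_i(u)=\min\{v\in\mathcal V_i:F(v)\ge u\}$, with $\min\emptyset=\infty$. Choose $i$ uniformly among the non-landmarks. Let $B$ count the landmarks $l$ with $U_l\in(u-1/k,u]$, so that $B$ is binomial with parameters $K$ and $1/k$.

The $K+1$ chosen indices are exchangeable and independent of the landmark uniforms. Hence the probability that none of those $B$ landmarks has $r_l(u)\le r_i(u)$ is at most
$$E\frac1{B+1}\le\frac{k}{K+1}.$$
Outside an event of probability at most $k^2/K=1/k$, such a landmark therefore exists for every $u$.

Suppose so, and let $v\in\mathcal V_i$ have $u\le F(v)<u+1/k$. The corresponding landmark satisfies
$$R_l\le r_l(u)\le r_i(u)\le v,\qquad F(R_l)\ge U_l>u-1/k .$$
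Subject $i$ retains a visit $v'\in[R_l,v]$, and $F(v)-F(v')<2/k$. Values $F(v)<1/k$ are close to zero. Together with Lemma 2, this bounds the expected number of subjects that are not regular.

Next, $Y-s_{ij}$ differs from the current $A$ in a set of fewer than $k$ coordinates determined by $\mathcal F$, and by at most $2k$ in each. So $i$ can be disturbed only if one of these coordinates is within $2k$ of $\pm\gamma$. On $\mathcal E$ and under (S.1), Lemma 1 bounds this probability by $k\cdot4k\cdot e/(2\gamma)\le C/k$. The true conditional probability is at most $C/k+\Delta$. Lemma 3 now gives (a).

(b) At each retained visit, the pilot value differs from $F$ by at most $1/\beta\le k^{-2}$. Consider a retained visit $v$ that was not selected, and let $g$ be the last knot before it. The selection rule and monotonicity give either $F(v)>1-2/k$ or $g-1/\beta\le F(v)<g+2/k$. Hence every retained value of $F$ is within $2/k$ of a knot, which proves the first claim.

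Write $f_j=F(v_{ij})$. Given $\mathcal F$, the variable $U_i$ is uniform, and $X_i=j$ exactly when $U_i\in(f_{j-1},f_j]$. Therefore
$$\Pr(U_i\notin G_i\mid\mathcal F)\le\sum_j|f_j-g_{ij}|\le1/k .$$

Every $F(v)$ in $[f_{j-1},f_j]$ is within $5/k$ of an endpoint of that interval. If $U_i$ lies in the interval and is farther than $5/k$ from both endpoints, then $d\{I_i,(f_{j-1},f_j]\}\le5/k$. The remaining part of the interval has probability at most $10/k$, and there this distance is at most $f_j-f_{j-1}$. Summing over $j$ gives $E\{d(G_i,I_i)\mid\mathcal F\}\le1/\beta+15/k$. ∎

For an undisturbed subject, (2.1) and (2.2) give $|\hat U_i-U_i^*|\le d(G_i,I_i)$. For any subject the difference is at most one. Lemma 4 therefore completes the proof of Theorem 1. ∎

### S2. Proof of Theorem 2

The upper bound follows from Theorem 1 with $k$ a sufficiently large multiple of $1/\delta$, because $\operatorname{dist}(\hat U_i,I_i)\le|\hat U_i-U_i^*|$.

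For the lower bound, order the visit times as $t_1<\dots<t_n$ and put $\omega_i=1\{T_i\le t_i\}$. Any nondecreasing sequence in $(0,1)$ can occur as $f_i=F(t_i)$. Let $\tilde U$ have distortion at most $\delta$ and error $\epsilon$. We may assume $\epsilon\le w$.

*A family of staircases.* Put $r=\lfloor n^{1/3}\rfloor$, $p=\lfloor n/r\rfloor$, $d=w/(2r)$ and $c_l=1/2+(2l-1)d$. Divide the first $rp$ indices into $r$ consecutive windows of length $p$. Choose an index $\tau_l$ in each window and a vector $\zeta\in\{-1,0,1\}^r$. In window $l$, set
$$f_i=c_l-d\ \ (i<\tau_l),\qquad f_{\tau_l}=c_l+\zeta_ld,\qquad f_i=c_l+d\ \ (i>\tau_l).$$
Set $f_i=1/2+w$ for $i>rp$. These sequences are nondecreasing, lie in $[1/2,1/2+w]$, and satisfy $f_i(1-f_i)\ge1/5$. Write $\Pr_{\tau,\zeta}$ for the resulting law and $E_\tau$ for expectation when $\zeta=0$.

*The rule must respond to the indicators at the steps.* Let $Q_i=(\omega_i-\tfrac12)(\tfrac12-\tilde U_i)$, so $|Q_i|\le1/4$. Checking the two values of $\omega_i$ gives
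$$\operatorname{dist}(\tilde U_i,I_i)\ge\tfrac12|\tilde U_i-\tfrac12|-Q_i-w .$$
The first term on the right has expectation at least $1/8-\epsilon/4$. Fewer than $r\le wn$ indices lie outside the windows, and $1/8-\delta=8w$. Hence, for every $\tau$,
$$\frac1{rp}\sum_{i\le rp}E_\tau Q_i\ge8w-w-\frac w4-\frac w4=\frac{13w}2. \tag{S.4}$$

Moving one $\tau_l$ within its window changes $\Pr_{\tau,0}$ by Kullback–Leibler divergence at most $5p(2d)^2\le40w^2$, since $n\le8r^3$. The total variation change is at most $5w$, so each $E_\tau Q_i$ changes by at most $5w/2$.

Take the $\tau_l$ independent and uniform in their windows, and take an independent uniform index $i$ in window $l$. Replacing $\tau_l$ by $i$ preserves the law of $\tau$. Thus the average of $E_\tau Q_{\tau_l}$ is within $5w/2$ of the average of $E_\tau Q_i$. By (S.4), some $\tau$ satisfies $\sum_lE_\tau Q_{\tau_l}\ge4wr$. Fix this $\tau$.

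Put $Z_l=\omega_{\tau_l}-c_l$ and $z_l=E_\tau(Z_l\mid\tilde U)$. Since $|\tfrac12-\tilde U_i|\le\tfrac12$ and $|c_l-\tfrac12|\le w$,
$$\sum_lE_\tau|z_l|\ge2\sum_lE_\tau\{Z_l(\tfrac12-\tilde U_{\tau_l})\}\ge7wr. \tag{S.5}$$

*Perturbing the steps.* Let $\nu_l=c_l(1-c_l)\in[1/5,1/4]$. For $\zeta\in\{-1,1\}^r$,
$$\frac{d\Pr_{\tau,\zeta}}{d\Pr_{\tau,0}}=\prod_l\Big(1+\frac{\zeta_ldZ_l}{\nu_l}\Big)=1+d\sum_l\frac{\zeta_lZ_l}{\nu_l}+R_\zeta .$$
With $x=5rd^2\le1$, orthogonality of the products gives $E_\tau R_\zeta^2\le e^x-1-x\le x^2$.

The laws of $\tilde U$ under $\Pr_{\tau,\zeta}$ and $\Pr_{\tau,0}$ are at $L_1$ distance at most $4\epsilon$. Their likelihood ratio is the conditional expectation of the last display given $\tilde U$. Consequently
$$4\epsilon\ge d\,E_\tau\Big|\sum_l\frac{\zeta_lz_l}{\nu_l}\Big|-5rd^2 .$$
Average over uniform signs. Khinchine's inequality gives $E_\zeta|\sum_l\zeta_ly_l|\ge(3r)^{-1/2}\sum_l|y_l|$ for real $y_l$. With (S.5) we obtain
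$$4\epsilon\ge\frac{14w^2}{\sqrt{3r}}-\frac{5w^2}{4r}\ge\frac{4w^2}{\sqrt r}\ge4w^2n^{-1/6}.\qquad∎$$

### S3. Proof of Theorem 3

Part (i) follows from Theorem 1 by conditioning on $Z$ and $\mathcal F$.

For (ii), ties have probability zero by (2.2). Under $H_0$, the permutations $\pi_2$ and $\pi_1^{-1}$ are independent. Their laws $\nu_2,\nu_1$ are each within $C\varepsilon$ of the uniform law $\nu$ on the symmetric group. The convolution of $\nu$ with any probability law, on either side, equals $\nu$. Hence
$$\|\nu_2*\nu_1-\nu\|_1=\|(\nu_2-\nu)*(\nu_1-\nu)\|_1\le\|\nu_2-\nu\|_1\|\nu_1-\nu\|_1\le C\varepsilon^2.\qquad∎$$

### S4. Proof of Theorem 4

Write $T_{ji}=F_j^{-1}(U_{ji})$, where the pairs $(U_{1i},U_{2i})$ are independent draws from a copula of $F_0$. Let $\mathcal F_j$ be the σ-field $\mathcal F$ for event $j$.

**Part (i).** Under $H_0$ the two constructions are independent. By Theorem 1, replacing all $\hat U_{ji}$ by independent uniforms changes their joint law with the knots by at most $C\varepsilon$. After this replacement, the test based on $S_n$ has size $\alpha$. Chebyshev's inequality and a union bound give $\Pr(M_n>n^{-1/4})\le k^4n^{-1/2}\le\varepsilon$.

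**Part (ii).** Put
$$S_n^0=n^{-1/2}\sum_i(P_ih)(U_{1i},U_{2i}).$$
We first show that, under $H_0$,
$$S_n-S_n^0=o_P(1),\qquad \frac1n\sum_i\|(\hat P_i-P_i)h\|_2^2=o_P(1). \tag{S.6}$$

Write $P_i=P_{1i}\otimes P_{2i}$ and $\hat P_i=\hat P_{1i}\otimes\hat P_{2i}$. The averages of a Lipschitz function $a$ over two intervals differ by at most its Lipschitz constant times their distance $d$. Lemma 4 therefore gives, for $j=1,2$,
$$\frac1n\sum_iE\{\hat P_{ji}a(\hat U_{ji})-P_{ji}a(U_{ji})\}^2\to0,\qquad \frac1n\sum_iE\|\hat P_{ji}a-P_{ji}a\|_2^2\to0. \tag{S.7}$$
For the first limit, use that $\hat U_{ji}\in G_{ji}$ for an undisturbed subject. For the second, use that for a regular subject $U_{ji}$ is uniform given $\mathcal F_j$ and lies in $G_{ji}$ with probability at least $1-1/k$.

Suppose first that $h(u,v)=a_1(u)a_2(v)$ with each $a_j$ Lipschitz and centered. The second part of (S.6) follows from (S.7). Put $\hat x_{ji}=\hat P_{ji}a_j(\hat U_{ji})$ and $x_{ji}=P_{ji}a_j(U_{ji})$. Then
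$$S_n-S_n^0=n^{-1/2}\sum_i(\hat x_{1i}-x_{1i})x_{2i}+n^{-1/2}\sum_i\hat x_{1i}(\hat x_{2i}-x_{2i}).$$
The $x_{2i}$ are independent, centered, bounded and independent of the first construction. By (S.7), the first sum has second moment tending to zero.

The vector $(\hat x_{1i})$ is independent of the second construction. By Theorem 1, it is within $C\varepsilon$ in total variation of a vector whose coordinates are independent, centered and bounded given $\mathcal F_1$. The same argument then shows that the second sum is $o_P(1)$.

Finite linear combinations of such products are dense among the admissible $h$, as the cosine basis shows. An admissible remainder $h'$ contributes variance at most $\|h'\|_2^2$ to $S_n^0$. It contributes the same bound to $S_n$ after the replacement in part (i). Also $\|(\hat P_i-P_i)h'\|_2\le2\|h'\|_2$. This proves (S.6) for all $h$.

Next we expand the likelihood ratio. Subject $i$ contributes the factor $(P_ip_t)(U_{1i},U_{2i})$. For any bounded centered $h'$ and any conditional expectation operator $P$, contraction of Hellinger distance gives, for small $t$,
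$$\|\sqrt{Pp_t}-\sqrt{1+tPh'}\|_2\le\|\sqrt{p_t}-\sqrt{1+th'}\|_2 .$$
By C2 and Taylor expansion,
$$\sup_P\|\sqrt{Pp_t}-1-tPh/2\|_2\le t\|h-h'\|_2+o(t).$$
The left side is thus $o(t)$. In addition, the family $\{(Ph)^2\}$ is uniformly integrable, because $(Ph)^2\le P(h^2)$.

Let $w_i=2\{\sqrt{P_ip_{t/\sqrt n}}-1\}$, evaluated at $(U_{1i},U_{2i})$. Under $H_0$ we have $Ew_i=-Ew_i^2/4$ and $\sum_iE(w_i-tP_ih/\sqrt n)^2\to0$. With uniform integrability, these give
$$\sum_iw_i=tS_n^0-\frac{t^2\sigma_n^2}4+o_P(1),\qquad \sum_iw_i^2=t^2\sigma_n^2+o_P(1),\qquad \max_i|w_i|=o_P(1).$$
The log likelihood ratio is therefore
$$2\sum_i\log(1+w_i/2)=tS_n^0-t^2\sigma_n^2/2+o_P(1). \tag{S.8}$$
The auxiliary randomization does not change this ratio.

Since $\sigma_n\le\|h\|_2$, it suffices to consider subsequences with $\sigma_n\to\sigma$. If $\sigma=0$, the likelihood ratio tends to one. The power of every test then differs from its size by $o(1)$, and both claims follow from (i).

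If $\sigma>0$, Lindeberg's theorem gives $S_n^0\to_dN(0,\sigma^2)$. Applied conditionally on the knots, together with (S.6), it also shows that the critical value tends in probability to $z_\alpha\sigma$. Thus $\varphi_n-1\{S_n^0>z_\alpha\sigma\}=o_P(1)$ under $H_0$.

By (S.8), the alternatives are contiguous, so this also holds under them. Le Cam's third lemma gives $S_n^0\to_dN(t\sigma^2,\sigma^2)$ under the alternatives (van der Vaart, 1998, Chapter 6). The power formula follows. By (S.8) again, this is the limiting power of the Neyman–Pearson test with known marginals, which proves optimality.

**Part (iii).** Let $\Psi$ be the copula and put $\Gamma(u,v)=\Psi(u,v)-uv$. This function is 1-Lipschitz in each variable. Suppose $\kappa_n\ge\kappa>0$. Then at least $\kappa n/2$ subjects have a grid point $(F_1(s),F_2(t))$ at which $|\Gamma|\ge\kappa/2$.

Cover $[0,1]^2$ by $O(\kappa^{-2})$ squares of side at most $\kappa/16$. One square contains such a point for at least $\kappa^3n/C$ subjects. Extend it in each direction by between $4/k$ and $5/k$, truncating at the boundary, to obtain a rectangle $B_1\times B_2$ allowed in (2.4). For large $k$, $\Gamma$ has constant sign and $|\Gamma|\ge\kappa/4$ on this rectangle. By Lemma 4(b), each of those subjects that is regular for both events has a knot in both $B_1$ and $B_2$.

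Lemma 4 concerns one marginal at a time, so it holds under any copula. It allows us, at a cost of $o_P(1)$ in (2.4), to keep only the subjects regular for both events and to replace $\hat U_{ji}$ by $U_{ji}$. Indeed, the two indicators agree whenever both variables lie in $G_{ji}$.

The information in $\mathcal F_1\vee\mathcal F_2$ is obtained by examining the landmarks and then the pilot donors that they determine. Given this information, the pairs of the subjects active for both events remain independent with law $\Psi$. Their summands have conditional means $\Gamma(y_{1i},y_{2i})$. Each mean is either zero or has the common sign and absolute value at least $\kappa/4$. The latter holds for at least $\kappa^3n/C-o_P(n)$ subjects. Chebyshev's inequality gives $M_n\ge\kappa^4/C-o_P(1)$, so $\varphi_n$ rejects with probability tending to one. ∎
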